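# NEUFⁿ: Nested Iteration of Uninterpreted Permutations Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic EUFⁿ of Du, Chen, Hong and Dong adds to equality with uninterpreted functions the terms $f^n(x)$, in which a fixed composition of unary functions is applied a symbolic number of times. We ask what happens when this operator is nested, as in $(f^n\circ g)^m(x)$. The resulting logic NEUFⁿ is undecidable, already with one unary symbol and two levels of nesting.

We prove that reversibility restores decidability. If the iterated unary symbols denote permutations, quantifier-free satisfiability is decidable at every nesting depth, with any number of counters and arbitrary integer polynomials as exponents. Arbitrary unary functions may be iterated as well, in separate bodies, provided that their iterations are those of EUFⁿ or all depend on a single counter. The proof combines a completeness theorem for four axioms of iteration with the decidability of the theory of the rings $\mathbb Z/N\mathbb Z$. It gives no complexity bound.

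We apply the result to decide (1) whether a parametric word lies in a parametric subgroup of a free group for all values of the parameters, and (2) the safety of uninterpreted programs with nested counted loops, when the loop bounds are linear in read-only counters and the loop bodies use only copies and injective unary functions.

## 1 Introduction

Equality with uninterpreted functions (EUF) abstracts each operation of a program by a symbol of which only congruence is known. Du et al. [5] extended it to EUFⁿ, where a composition of unary symbols may be raised to a power. The exponent is linear in natural-number variables, which we call *counters*. Their decision procedure ends in existential Presburger arithmetic with divisibility. A power summarizes one loop, and they note that nested loops are beyond the logic.

The obvious remedy is to let the body of a power contain powers. Since $(f^n)^m=f^{nm}$, this introduces multiplication. Comparison is already available, because

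$$f^A(x)\ne f^A(y)\ \wedge\ f^{B+1}(x)=f^{B+1}(y)\tag{1}$$

is satisfiable exactly when $A\le B$. Together they express Hilbert's tenth problem.

However, formula (1) needs two orbits that merge. Many operations that one would abstract, such as cipher rounds and reversible instructions, never merge two inputs. This raises our question: *is nested iteration decidable for injective functions?*

We show that it is. The divisibility constraints now relate polynomials, and such constraints are undecidable over the integers. But a model can be taken finite, and permutations of a finite set see their exponents only modulo some $N$. We can therefore work in the rings $\mathbb Z/N\mathbb Z$, whose common theory is decidable [4]. The difficulty is to describe unsatisfiability by one formula that is meaningful in all these rings, although the number of congruence steps grows with the counters.

Our contributions are as follows.

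1. We define NEUFⁿ and prove it undecidable. We prove decidability for a fragment that contains all of EUFⁿ together with arbitrarily nested iteration of permutations (Theorems 1 and 2).
2. We prove that four axioms suffice to refute all unsatisfiable instances of a system over permutations, with a single proof (Theorem 4).
3. We obtain decision procedures for parametric subgroup membership in free groups and for a class of programs with nested counted loops (Theorems 7 and 8).

Section 2 defines the logic, Section 3 gives the algorithm, and Section 4 treats the applications. Section 5 discusses related work and Section 6 concludes. The two longer proofs are in Appendices A and B.

## 2 Logic of NEUFⁿ

This section gives the syntax and the axioms, and then works through an example.

### 2.1 Syntax of NEUFⁿ

Each unary symbol is either *ordinary*, denoting an arbitrary function, or *reversible*, denoting a permutation. Symbols $g$ of higher arity denote arbitrary functions. From now on unary symbols are written on the right, so $x\cdot ab$ means $b(a(x))$. With counters $\mathbf n=(n_1,\dots,n_k)$, the syntax is

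$$
\begin{aligned}
\mathit{word}&::=\varepsilon\mid \text{unary symbol}\mid \mathit{word}\ \mathit{word}\mid \mathit{word}^{P}\qquad(P\in\mathbb Z[\mathbf n]),\\
\mathit{term}&::=\mathit{var}\mid \mathit{term}\cdot\mathit{word}\mid g(\mathit{term},\dots,\mathit{term}).
\end{aligned}
$$

A word must be *ordinary* or *reversible*, meaning that all its symbols are of that kind. A term may contain words of both kinds. We call $w$ the *body* of the power $w^P$. A formula is a Boolean combination of equalities between terms and Presburger formulas on the counters.

A formula $\Psi$ is *satisfiable* if its instance $\Psi[\mathbf n]$ has a model for some $\mathbf n\in\mathbb N^k$ that makes all exponents in ordinary words nonnegative. In reversible words, negative exponents denote inverses.

**Theorem 1 (Undecidability).** Satisfiability is undecidable for conjunctions of literals over one ordinary symbol, even if every exponent is a counter and powers are nested at most two deep.

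*Proof.* By the unsolvability of Hilbert's tenth problem [15], solvability in $\mathbb N$ is undecidable for systems of inequalities $A\le B$ whose sides have the form $1$, $n_i$, $n_i+n_j$ or $n_in_j$. The corresponding powers are $f$, $f^{n_i}$, $f^{n_i}f^{n_j}$ and $(f^{n_i})^{n_j}$.

Take a copy of (1), with fresh $x,y$, for each inequality. If $A>B$, that copy violates congruence. If $A\le B$, two rays that merge exactly at step $B+1$ satisfy it. The disjoint union of these structures satisfies the conjunction. ∎

**Definition 1 (Tame formula).** A formula is *tame* if at least one of the following holds.

- **(T1)** Every ordinary power has a linear exponent and a body without powers.
- **(T2)** The exponents of all ordinary powers together involve at most one counter.

Neither condition restricts reversible words. Every EUFⁿ formula satisfies (T1).

**Theorem 2 (Decidability).** Satisfiability of tame NEUFⁿ formulas is decidable.

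### 2.2 The Axioms of Reversible Iteration

Let $T$ be the following first-order theory. It has three sorts: a commutative ring with $1$, a group, and a set on which the group acts from the right. It also has an operation $u^r$, for a group element $u$ and a ring element $r$, subject to these axioms.

- **(A1)** $u^1=u$ and $u^{r+s}=u^ru^s$.
- **(A2)** $(u^r)^s=u^{rs}$.
- **(A3)** $(v^{-1}uv)^r=v^{-1}u^rv$.
- **(A4)** $x\cdot u=x\ \rightarrow\ x\cdot u^r=x$.

The first three are Lyndon's axioms for exponential groups [13]. With (A4), they make $\{r: x\cdot u^r=x\}$ an ideal of the ring. We read reversible symbols as group constants and counters as ring variables.

**Definition 2 (Certificate).** Let $\Psi$ be a conjunction of equalities and disequalities that uses only reversible symbols. A *certificate* for $\Psi$ is a formula $\theta(\mathbf n)$, built from polynomial equations and $\mathbf{false}$ by $\wedge$, $\vee$ and $\exists$, such that $T\vdash\theta\rightarrow\neg\Psi$.

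Certificates are recursively enumerable and closed under disjunction. Their truth is preserved by ring homomorphisms.

**Lemma 1.** If $\Psi[\mathbf n]$ has a model, then it has a finite model. Moreover, there is an $e\ge1$ such that every certificate for $\Psi$ is false at $\mathbf n$ in $\mathbb Z/N\mathbb Z$ whenever $e\mid N$. In particular, every certificate is false at $\mathbf n$ in $\mathbb Z$.

*Proof.* Evaluating $\Psi[\mathbf n]$ letter by letter visits a finite set $X$. Each symbol induces a partial injection of $X$, which we extend to a permutation, as in Hall's theorem [9]. This gives a finite model.

Let $e=|X|!$. If $e\mid N$, powers in $\mathrm{Sym}(X)$ depend only on the exponent modulo $N$. Hence $(\mathbb Z/N\mathbb Z,\mathrm{Sym}(X),X)$ is a model of $T$ in which $\Psi$ holds at $\mathbf n$. ∎

### 2.3 An Example of the Decision Procedure

Let $a,b$ be reversible and let $\ell,m,n$ be counters. Consider

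$$x\cdot(a^nb)^m=x\ \wedge\ x\cdot a^n=y\ \wedge\ y\cdot\big((ba^n)^\ell\big)^\ell\,ba^n=y\ \wedge\ y\cdot b\ne x .$$

Put $u=a^nb$, so that $ba^n=a^{-n}ua^n$. By (A1)–(A3), the second and third equalities give $x\cdot u^{\ell^2+1}=x$. The last literal says that $x\cdot u\neq x$. Hence

$$\theta\ :=\ \exists r,s.\ \ rm+s(\ell^2+1)=1$$

is a certificate.

If we add the constraint $m=21$, then $\forall \ell.\,\theta$ holds in every $\mathbb Z/N\mathbb Z$, because $-1$ is not a square modulo $3$ or $7$. The formula is then unsatisfiable. If we add $m=5$ instead, there is a finite model: take $\ell=2$, let $a$ be the identity, and let $b$ be a 5-cycle. We shall see that one of these two outcomes always occurs.

## 3 The NEUFⁿ Decision Algorithm

This section proves Theorem 2. We use the following theorem of Derakhshan and Macintyre, which answered a question of Ax [1].

**Fact [4].** There is an algorithm that decides whether a given first-order sentence in the language of rings holds in $\mathbb Z/N\mathbb Z$ for all $N>1$.

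### 3.1 Overview of the Algorithm

We use two kinds of atoms over integer polynomials in the counters. An *order atom* is $P\ge0$. A *divisibility atom* is $\gcd(P_1,\dots,P_r)\mid Q$, read in any ring as $\exists\mathbf y.\ Q=\sum_i y_iP_i$. A *condition* is a positive Boolean combination of atoms, possibly $\mathbf{true}$ or $\mathbf{false}$.

A *system* consists of a finite set $V$ of variables, required to be pairwise distinct, and finitely many equations $x\cdot w=y$ with $x,y\in V$. It is ordinary or reversible if all its words are.

A *task* is a pair $(\delta,\Psi)$, where $\delta$ is a condition without order atoms and $\Psi$ is a reversible system. A *solution* is an $\mathbf n\in\mathbb N^k$ such that $\delta(\mathbf n)$ is false in $\mathbb Z$ and $\Psi[\mathbf n]$ has a model.

> **Algorithm 1 (Solve).** Input: a tame formula.
>
> 1. Compute finitely many tasks such that the input is satisfiable iff one of them has a solution (Sections 3.2 and 3.3).
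> 2. For each task $(\delta,\Psi)$, interleave two searches until one succeeds.
>    - **(a)** Search for a solution together with a finite model. On success, return SAT.
>    - **(b)** Search for a certificate $\theta$ for $\Psi$ such that $\forall\mathbf n\,(\delta\vee\theta)$ holds in all $\mathbb Z/N\mathbb Z$ with $N>1$. On success, go to the next task.
> 3. Return UNSAT.

### 3.2 Initialization

We first separate the kinds of symbols in the manner of Nelson and Oppen [19]. Name every subterm by a variable. Guess which variables are equal and identify them. Guess also the truth values of the Presburger subformulas. Discard a guess if it falsifies the input or gives two values to one expression $g(x_1,\dots,x_j)$.

Each remaining guess yields a Presburger formula $\varphi$, an ordinary system $\Psi_o$ and a reversible system $\Psi_r$ on the same set $V$.

For fixed $\mathbf n$, the two systems have a common model as soon as each has a model. Indeed, both models can be made countably infinite by passing to the substructure generated by $V$ and adding fixed points. Identify their domains by a bijection that respects $V$. Then define the symbols of higher arity as guessed, and arbitrarily elsewhere.

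### 3.3 Ordinary Systems

**Theorem 3 (Ordinary elimination).** From any ordinary system $\Psi_o$ one can compute a condition $U$ with the following property. For every $\mathbf n$ that makes all exponents nonnegative, $\Psi_o[\mathbf n]$ has no model iff $U(\mathbf n)$ holds.

The condition involves only the counters of $\Psi_o$. If $\Psi_o$ satisfies (T1), all polynomials in $U$ are linear.

*Proof.* The proof compresses words until all powers have disappeared. It is given in Appendix A. ∎

Suppose that the input is tame. Then each order atom of $U$ is linear or involves only one counter. In the second case it defines a computable finite or cofinite set of values of that counter. So every order atom is effectively a Presburger formula. The same is true of the nonnegativity of the ordinary exponents, which we add to $\varphi$.

Guess the truth values of the order atoms and add these guesses to $\varphi$. This turns $U$ into a condition $\delta$ without order atoms. By [7], the set defined by $\varphi$ is effectively a finite union of images of affine maps $\mathbb N^d\to\mathbb N^k$ with natural coefficients. Substituting each of these maps into $(\delta,\Psi_r)$ gives the tasks of Step 1.

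### 3.4 Reversible Systems

Let $F$ be the free group on the reversible symbols. Fix a nonprincipal ultrafilter on $\mathbb N$, and let $R$ and ${}^*F$ be the ultrapowers of $\mathbb Z$ and $F$. An *internal action* is an ultraproduct of right $F$-sets. Together with $R$ and ${}^*F$, it forms a model of $T$.

The main step is that, over the ring $R$, models of $T$ satisfy no more systems than internal actions do.

**Lemma 2 (Transfer).** Let $\Psi$ be a reversible system and let $\mathbf n\in R^k$. If $\Psi$ holds at $\mathbf n$ in a model of $T$ whose ring is $R$, then it holds at $\mathbf n$ in an internal action.

*Proof.* We adjoin the powers of one word $p$ at a time. In the model built so far, each relevant $p$-orbit either closes up after finitely many steps or escapes into a part on which no equation depends. We cut the escaping orbits there and reconnect them at the required distances. The details are in Appendix B. ∎

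**Theorem 4 (Completeness of the axioms).** Every reversible system $\Psi$ has a certificate $\theta$ such that, for all $\mathbf n\in\mathbb Z^k$,

$$\Psi[\mathbf n]\text{ has no model}\iff\mathbb Z\models\theta(\mathbf n).$$

*Proof.* The implication from right to left holds for every certificate, by Lemma 1. Suppose that the other implication holds for none. Enumerate the certificates as $\theta_1,\theta_2,\dots$. For each $j$, choose $\mathbf n_j$ such that $\Psi[\mathbf n_j]$ has no model and $\theta_1\vee\dots\vee\theta_j$ fails at $\mathbf n_j$.

Let $\mathbf n\in R^k$ be the class of $(\mathbf n_j)_j$. By Łoś's theorem, every certificate fails at $\mathbf n$ in $R$, and no internal action satisfies $\Psi$ at $\mathbf n$.

Introduce a constant $c_r$ for each $r\in R$. Let $D$ consist of the sentences $c_1=1$, $c_r+c_s=c_{r+s}$ and $c_rc_s=c_{rs}$. We claim that $T\cup D\cup\{\Psi(c_{\mathbf n})\}$ is consistent. Otherwise a finite part of $D$ already causes the inconsistency. Conjoin to that part the equations identifying the counters with $c_{\mathbf n}$, and quantify the constants existentially. The result is a certificate that is true at $\mathbf n$ in $R$, which is impossible.

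In a model of this set, $r\mapsto c_r$ is a ring homomorphism. Defining $u^r:=u^{c_r}$ gives a model of $T$ with ring $R$ in which $\Psi$ holds at $\mathbf n$. This contradicts Lemma 2. ∎

### 3.5 Correctness and Complexity

**Theorem 5 (Termination).** Algorithm 1 terminates on every tame formula.

*Proof.* If a task has a solution, search (a) succeeds by Lemma 1. Otherwise take $\theta$ from Theorem 4. Then $\delta\vee\theta$ holds in $\mathbb Z$ at every $\mathbf n\in\mathbb N^k$. This formula is positive existential, and $\mathbb N\to\mathbb Z/N\mathbb Z$ is onto. So $\forall\mathbf n\,(\delta\vee\theta)$ holds in every $\mathbb Z/N\mathbb Z$. Search (b) tests each certificate using the Fact, and therefore succeeds. ∎

**Theorem 6 (Soundness and completeness).** Algorithm 1 returns SAT iff its tame input is satisfiable.

*Proof.* It suffices to show that search (b) cannot succeed on a task with a solution $\mathbf n$. Consider a divisibility atom of $\delta$ that is false at $\mathbf n$ in $\mathbb Z$, and let $d=\gcd_i P_i(\mathbf n)$. If $d\ne0$, the atom remains false modulo every multiple of $d$. If $d=0$, it remains false modulo every $N>|Q(\mathbf n)|$.

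Choose $N>1$ that meets these requirements for all such atoms and is a multiple of the number $e$ of Lemma 1. Since $\delta$ is positive, it is false at $\mathbf n$ in $\mathbb Z/N\mathbb Z$. So is every certificate. ∎

This proves Theorem 2. The compactness argument gives no bound on the running time.

Some algorithm for the rings $\mathbb Z/N\mathbb Z$ is unavoidable. For a reversible symbol $a$, consider

$$\bigwedge_i x\cdot a^{P_i}=x\ \wedge\ \bigwedge_j x\cdot a^{Q_j}\ne x .$$

This formula is satisfiable iff the system $P_i=0$, $Q_j\ne0$ has a solution modulo some $N\ge1$. The modulus is the length of the orbit of $x$ in a finite model.

## 4 Applications of NEUFⁿ

### 4.1 Parametric Membership in Free Groups

Lyndon [13] showed how to decide whether a word with nested polynomial exponents is trivial for all values of its parameters. His result is the case $r=0$ of the following.

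**Theorem 7 (Parametric membership).** Given reversible words $u_1,\dots,u_r,v$, it is decidable whether

$$v(\mathbf n)\in\langle u_1(\mathbf n),\dots,u_r(\mathbf n)\rangle\le F\qquad\text{for all }\mathbf n\in\mathbb Z^k .$$

*Proof.* Write each parameter as a difference of two counters, and consider $\bigwedge_i x\cdot u_i=x\ \wedge\ x\cdot v\ne x$. If membership holds at $\mathbf n$, this instance has no model. If membership fails, the action on the right cosets of the subgroup is a model. Apply Theorem 2. ∎

With "for some $\mathbf n$" the problem is undecidable, since $a^{P(\mathbf n)}\in\{1\}$ iff $P(\mathbf n)=0$.

### 4.2 Verification of Uninterpreted Programs

Take the uninterpreted programs of [5, 14], and replace their `while` loops by counted loops:

$$
\begin{aligned}
\mathit{loop}&::=\texttt{repeat }\ell\ \{\mathit{body}\},\\
\mathit{body}&::=\texttt{x:=y}\mid\texttt{x:=f(y)}\mid\mathit{body};\mathit{body}\mid\mathit{loop}.
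\end{aligned}
$$

Each bound $\ell$ is a linear term, with natural coefficients, in read-only counters. Outside loops, programs may use branches, `assume`, `assert` and functions of any arity. A program is *safe* if no assertion fails, for any counter values and any data model.

**Theorem 8 (Nested counted loops).** Safety of these programs is decidable over the data models in which the functions used inside loops are injective. Over all data models it is undecidable, already at loop depth two.

*Proof.* Adjoin to a data model an infinite set at least as large as its domain. Every injection then extends to a permutation, and the other functions extend arbitrarily. Existing executions are unchanged. So we may treat the symbols used in loops as reversible.

We claim that, after a finite Presburger case distinction, every body acts as a simultaneous assignment $x:=\sigma(x)\cdot w_x$. Here $\sigma$ maps variables to variables and the $w_x$ are reversible words. This is clear for assignments and sequences.

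For a loop, we use the periodicity behind the loop summaries of [5]. Choose $e\ge1$ such that $\tau=\sigma^e$ is idempotent, and let $e$ iterations act as $x:=\tau(x)\cdot v_x$. Then $e(q+1)$ iterations act as

$$x:=\tau(x)\cdot(v_{\tau(x)})^q\,v_x .$$

Distinguish the cases $\ell=c$ and $\ell=e(q+1)+c$, for $0\le c<e$ and a fresh counter $q$. Since counters are read-only, the same case applies each time the loop is entered. This proves the claim.

Once the loops are summarized, the program has finitely many paths. Failure of an assertion on one of them is expressed by a formula satisfying (T1), so Theorem 2 applies.

For undecidability, compute the terms of a formula from Theorem 1 by loops of depth at most two, assume its literals, and assert $x\ne x$. ∎

## 5 Related Work

The starting point is EUFⁿ [5], whose exponents are linear and whose bodies contain no powers. Our proofs do not use its conditional congruence graph. Its target theory has been shown to be NEXP-complete [2], and that theory becomes undecidable when polynomials are allowed. Mathur et al. [14] decide safety for coherent programs, which may nest loops but may not recompute a discarded term. Bozga and Iosif [3] prove undecidability for flat programs with guarded loops on lists with several cycles. Our loops have no guards on data.

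Groups with polynomial exponents were introduced by Lyndon [13]. The tower in Appendix B.3 follows their construction by extensions of centralizers, due to Myasnikov and Remeslennikov [17]. Subgroup membership in Lyndon's group $F^{\mathbb Z[t]}$ is decidable [18], but it is a different question from that of Theorem 7. For example, $a\notin\langle a^{21},a^{t^2+1}\rangle$ in that group, although membership holds for every integer $t$. Lohrey [11] decides membership in polynomial time for unnested powers with given binary exponents.

The closest relative of our gluing lemma is a result of Groves and Manning [8, Proposition 4.7]. They show that sufficiently long and wide Dehn fillings preserve non-membership in a relatively quasiconvex subgroup. Our argument uses Stallings graphs [20] and the stackings of Louder and Wilton [12]. The count in Lemma 5 adapts their Euler characteristic argument from cycles to paths.

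Appendix A adapts Jeż's recompression [10] to right congruences with symbolic exponents. Searching in parallel for a proof and a finite model goes back to McKinsey [16].

## 6 Conclusion

Nesting the iteration operator of EUFⁿ leads to undecidability for arbitrary functions, but not for permutations. We leave open the complexity of the decidable fragment. Our results also do not cover bodies that mix ordinary and reversible symbols, or inner bounds that depend on the index of an outer loop.

## A Details of the Proof of Theorem 3

Treat the variables as additional letters, and the equation $x\cdot w=y$ as the pair $(xw,y)$. For a set $E$ of pairs of strings, let $\sim_E$ be the least equivalence that contains $E$ and is closed under appending a string on the right.

The strings modulo $\sim_E$ form a model of the equations. Conversely, $x\sim_E y$ forces $x=y$ in every model of them. So the system has no model iff $x\sim_E y$ for two distinct variables.

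An *instance* is a finite set $E$ of pairs of words, together with one more pair $(u,v)$. These words are its *sides*. Each side begins with a variable, and variables occur nowhere else. We construct a condition that expresses $u\sim_E v$ whenever all exponents are nonnegative. Order atoms allow us to distinguish cases on equalities between polynomials.

Let $\mu$ be the number of distinct subexpressions that are powers. Let $\nu$ be the least length of a body without powers. We use lexicographic induction on $(\mu,\nu)$.

If $\mu=0$, standard congruence closure decides the instance. If an exponent is zero or a body has no letters, deleting that power reduces $\mu$. After a case distinction, we may therefore assume that all exponents are positive and all subexpressions are nonempty. The first and last letters of each subexpression are then independent of $\mathbf n$.

Let $t_0$ be a shortest body without powers. There are two cases.

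### A.1 The body $t_0$ contains a factor $ab$ with $a\ne b$

Let $h$ replace every occurrence of $ab$ by a fresh letter $c$, and put

$$E'=\{(h(sz),h(tz)) : (s,t)\in E,\ z\in\{\varepsilon,b\}\}.$$

Then $u\sim_Ev$ iff $h(u)\sim_{E'}h(v)$. From right to left, apply the morphism $c\mapsto ab$. From left to right, consider one step $sz\leftrightarrow tz$. If $z$ does not begin with $b$, then $h(sz)=h(s)h(z)$. If $z=bz'$, then $h(sz)=h(sb)h(z')$. The same holds for $t$, so the step becomes an $E'$-step.

It remains to compute $h$ symbolically. Write the value of each subexpression $t$ as $\lambda_t\,t^\circ\rho_t$. Here $\lambda_t=b$ if $t$ begins with $b$, and $\rho_t=a$ if $t$ ends with $a$. Otherwise they are empty. In no context can an occurrence of $ab$ cross the cut after $\lambda_t$ or the cut before $\rho_t$.

Hence $h(t^\circ)$ is denoted by the word $\hat t$ defined as follows. Put $\hat a=\hat b=\varepsilon$, leave the other letters unchanged, and set

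$$\widehat{st}=\hat s\,h(\rho_s\lambda_t)\,\hat t,\qquad \widehat{t^P}=\big(\hat t\,h(\rho_t\lambda_t)\big)^{P-1}\hat t .$$

For a side $t$, we have $h(tz)=\hat t\,h(\rho_tz)$.

Each old power yields one new power, so $\mu$ does not increase. The new body that comes from $t_0$ has no powers and is shorter than $t_0$. So the induction hypothesis applies.

### A.2 The body $t_0$ is a power of a letter $a$

Let $h$ replace every maximal block $a^i$, $i>0$, by a fresh letter $[i]$, and put $[0]=\varepsilon$.

A subexpression that contains only $a$ has value $a^\gamma$ for a computable polynomial $\gamma$. Any other subexpression $t$ has value $a^{\alpha_t}t^\circ a^{\beta_t}$, where $\alpha_t,\beta_t$ are computable polynomials and $t^\circ$ neither begins nor ends with $a$.

We again denote $h(t^\circ)$ by a word $\hat t$. Letters other than $a$ are unchanged. Concatenation with a power of $a$ changes only $\alpha_t$ or $\beta_t$. In the remaining cases,

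$$\widehat{st}=\hat s\,[\beta_s+\alpha_t]\,\hat t,\qquad\widehat{t^P}=\big(\hat t\,[\beta_t+\alpha_t]\big)^{P-1}\hat t .$$

Let $\Lambda$ consist of $0$, all polynomials that appear in brackets, and $\beta_t$ for every side $t$. Distinguish cases on the equalities among them. Each bracket then becomes a fixed letter or $\varepsilon$. The powers with body $t_0$ have disappeared, so the words $\hat t$ together contain fewer than $\mu$ distinct powers.

Call $t^\circ$ the *stem* of a side $t$. Let $S$ be the set of stems, where stems of different sides are kept formally distinct. For $\pi\subseteq S\times S$, let $\approx_\pi$ be the least equivalence on $S\times\mathbb N$ that is closed under adding $1$ to both second components and contains these *generators*:

- $(s,i)\approx_\pi(t,j)$ for each pair $(sa^i,ta^j)\in E$;
- $(s,0)\approx_\pi(t,0)$ for each $(s,t)\in\pi$.

**Lemma 3.** For fixed $\pi,s,t$ and polynomials $i,j\in\Lambda$, the statement $(s,i)\approx_\pi(t,j)$ is expressed by a computable condition.

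*Proof.* A *link* is a generator shifted by a nonnegative amount and used in either direction. A chain of links that follows a prescribed sequence of generators is described by order atoms.

Call $(s,i)$ *cyclic* if two points $(r,e)$ and $(r,e')$ with $e<e'$ lie within $|S|$ links of it. This too is described by order atoms. A cyclic point is periodic, since

$$(s,i+e'-e)\approx_\pi(r,e')\approx_\pi(s,i).$$

Form a graph on $S$ with an edge of weight $j'-i'$ from $s'$ to $t'$ for each generator $(s',i')\approx_\pi(t',j')$. An edge may be traversed backwards with the opposite weight. We claim that $(s,i)\approx_\pi(t,j)$ iff

1. the two points are joined by fewer than $|S|$ links, or
2. both points are cyclic and some walk from $s$ to $t$ has weight $j-i$.

Suppose that the points are equivalent. If their class has at most $|S|$ elements, case 1 holds. Otherwise each element has more than $|S|$ elements within $|S|$ links. Two of these share a first component, so case 2 holds.

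Conversely, in case 2 the walk gives a chain whose shifts may be negative. Shift the whole chain by a large common multiple of the two periods.

Finally, let $s,t$ be in one component and let $o$ be the weight of a fixed path from $s$ to $t$. The required walk exists iff the gcd of the weights of the fundamental cycles of that component divides $j-i-o$. ∎

Put

$$E_\pi=\{(h(sa^i),h(ta^j)) : i,j\in\Lambda,\ (s,i)\approx_\pi(t,j)\}.$$

The operator $\pi\mapsto\{(s,t):h(s)\sim_{E_\pi}h(t)\}$ is monotone. Its least fixed point is reached from $\emptyset$ in at most $|S|^2$ rounds.

**Lemma 4.** For this fixed point $\pi$, we have $u\sim_Ev$ iff $h(u)\sim_{E_\pi}h(v)$.

*Proof.* For the implication from right to left, apply the morphism $[i]\mapsto a^i$. Induction on the rounds shows that $\pi$ and the decompressed pairs of $E_\pi$ lie in $\sim_E$.

For the other implication, define a *move* to be a replacement $sa^iz\to ta^jz$, where $(s,i)\approx_\pi(t,j)$ and $z$ does not begin with $a$. Every $E$-step is a move. Call a string *regular* if the lengths of all its maximal $a$-blocks lie in $\Lambda$. All sides and stems are regular.

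We show, by induction on the length of the chain, that regular strings joined by moves have $\sim_{E_\pi}$-equivalent images under $h$. The empty chain is trivial. If an intermediate string is regular, split the chain there. Otherwise let the first move be $sa^iz\to ta^jz$. Then $i\in\Lambda$ and $z$ is regular. If $j\in\Lambda$, this move is the whole chain, and its image is an $E_\pi$-step.

Suppose that $j\notin\Lambda$. Consider any string $ya^{j'}z$ where $j'\notin\Lambda$ and $y$ does not end with $a$. The stem used by a move cannot extend beyond $y$, because it would then contain the whole block $a^{j'}$. So there are two kinds of moves.

- An *outer* move has stem $y$ and replaces $ya^{j'}$.
- An *inner* move is a move on $y$ that keeps its last letter.

The chain thus keeps the suffix $z$. It ends at the first outer move that produces a string $t'a^{j''}z$ with $j''\in\Lambda$.

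Count the first move as outer. The inner moves between two consecutive outer moves join two stems by a shorter chain. By induction and the fixed point property, these stems are related by $\pi$. Therefore $(s,i)\approx_\pi(t',j'')$, and the images of the two ends differ by one $E_\pi$-step. ∎

To obtain a condition, use monotonicity twice:

$$w\sim_{E_\pi}w'\iff\bigvee_{D}\big(D\subseteq E_\pi\wedge w\sim_Dw'\big),$$

$$(s,i)\approx_\pi(t,j)\iff\bigvee_{\pi'}\big(\pi'\subseteq\pi\wedge(s,i)\approx_{\pi'}(t,j)\big).$$

Here $D$ ranges over the sets of pairs of words $h(sa^i)$ with $s\in S$ and $i\in\Lambda$, and $\pi'$ ranges over the subsets of $S\times S$. Each statement $w\sim_Dw'$ that we need is an instance with fewer than $\mu$ powers. The induction hypothesis and Lemma 3 therefore give conditions for every round, and then for $u\sim_Ev$.

No step introduces a counter. Under (T1), both compressions preserve (T1), and an exponent is multiplied only by the constant length of a body. So all polynomials remain linear. ∎

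## B Details of the Proof of Lemma 2

### B.1 Paths in Folded Graphs

A graph whose edges are labeled by reversible symbols is *folded* if each symbol defines a partial injection on its vertices. A finite folded graph extends to an $F$-set on the same vertices.

Let $\Delta$ be a finite set of equations $x\cdot w=y$, with $w\in F$, on a finite set $V$. Draw a path for each equation and fold. The resulting graph $\Gamma(\Delta)$ is the union of $V$ and these paths, and its first Betti number is at most $|\Delta|$. The graph of the $F$-set $M(\Delta)$ presented by $V$ and $\Delta$ is $\Gamma(\Delta)$ with trees attached [20].

A *root* is a nonempty cyclically reduced word that is not a proper power. Its rotations are distinct, and none of them is a rotation of its inverse. We use the existence of stackings in the following combinatorial form.

**Fact [12, Lemma 16].** The vertices of the cycle labeled by a root can be totally ordered so that any two edges $i\xrightarrow{a}i'$ and $j\xrightarrow{a}j'$ with the same symbol satisfy $i<j\iff i'<j'$.

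**Lemma 5 (Escape).** Let $p$ be a root. Let $\Gamma$ be a finite folded graph with first Betti number at most $m$. Suppose that $\Gamma$ is a union of at most $m$ paths, possibly trivial, whose labels are reduced and contain neither $p^B$ nor $p^{-B}$. If $p^N$ can be read in $\Gamma$ from $x$, and $x,xp,\dots,xp^N$ are distinct, then

$$N\le(m+1)\big((8m+1)(B+1)+1\big).$$

*Proof.* Let $\gamma$ be the path that reads $p^N$. Each visit of $\gamma$ to a vertex has a *phase*, namely the corresponding vertex of the cycle labeled $p$. Distinct visits to one vertex have distinct phases. Otherwise, reading backwards would give $xp^i=xp^j$ with $i\ne j$.

The stacking therefore orders the visits to each vertex. It also orders the traversals of each edge, in the same way at both ends. Call the greatest visit to a vertex, and the greatest traversal of an edge, *top*. A traversal incident with a top visit is top.

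Let the image of $\gamma$ have $v$ vertices and $e$ edges. Then there are $v$ top visits and $e$ top traversals. Split the top visits into maximal runs of consecutive visits, say $c$ runs. A run of $r$ visits is incident with $r+1$ traversals, less one for each end of $\gamma$ that it contains. Different runs share no traversal. Hence $e\ge v+c-2$, so $c\le m+1$.

There are at least $N$ visits of greatest phase, and all are top. So some run spans a subpath of length at least $(N/(m+1)-1)|p|$. This subpath is embedded, since top visits occur at distinct vertices.

Call a vertex of $\Gamma$ *special* if it has degree at least $3$ or is an endpoint of one of the given paths. There are at most $2m$ endpoints, and they include all vertices of degree at most $1$. Since $\sum_z(\deg z-2)\le2m$, at most $6m$ vertices have degree at least $3$. So the special vertices cut our subpath into at most $8m+1$ pieces.

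A given path that uses an edge of a piece runs through the whole piece, because it can neither end nor turn back inside it. Each piece therefore avoids $p^B$ and is shorter than $(B+1)|p|$. The bound follows. ∎

### B.2 Adjoining the Powers of a Root

Elements of $R$ are *finite* if they lie in $\mathbb Z$, and *infinite* otherwise. Elements of ${}^*F$ are reduced words with lengths in $R$. By Łoś's theorem, the facts of B.1 hold for these words and for ultraproducts of graphs. So do division with remainder and Bézout's identity in $R$. For equations $\Delta$ over ${}^*F$, we write $\Gamma(\Delta)$ and $M(\Delta)$ for the corresponding ultraproducts.

Let $L$ be the free algebra on the reversible symbols in the variety of groups with operations $u\mapsto u^r$, $r\in R$, satisfying (A1)–(A3). Write $u\mapsto\bar u$ for the canonical homomorphism $L\to{}^*F$. An *action* is a right $L$-set that satisfies (A4). Every model of $T$ with ring $R$ gives an action, and so does every internal action.

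**Definition 3 (Realizable subgroup).** A subgroup $K\le L$ is *realizable* if the following holds. Let $X$ be an action, let $V\subseteq X$ be finite, and let $\Delta$ be a finite set of equations $x\cdot u=y$ true in $X$, with $x,y\in V$ and $u\in K$. Then $V$ can be mapped injectively into an internal action so that $\Delta$ holds.

Lemma 2 follows once we show that every finite subset of $L$ lies in a realizable subgroup. We first note two properties of a realizable $K$.

- **(R1)** The map $u\mapsto\bar u$ is injective on $K$. For $u\neq1$, apply the definition to the equation $1\cdot u=u$ in the action of $L$ on itself.
- **(R2)** Let $X,V,\Delta$ be as in the definition, let $x,y\in V$, and let $u\in K$. If $x\cdot u=y$ in $M(\Delta)$, then $x\cdot u=y$ in $X$.

For (R2), add the point $z=x\cdot u$ of $X$ to $V$, and add this equation to $\Delta$. The internal action supplied by the definition receives an equivariant map from $M(\Delta)$. So $z$ and $y$ have the same image in it, and injectivity gives $z=y$.

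**Lemma 6 (Gluing).** Let $K$ be realizable, and let $p\in K$ be such that $\bar p$ is a root. Suppose that no element of $\bar K$ has a factor $\bar p^{\,N}$ with $N$ infinite. Then $K'=\langle K,p^R\rangle$ is realizable, where $p^R=\{p^r:r\in R\}$.

*Proof.* Let $X,V,\Delta$ be given over $K'$. We may enlarge $V$, and we may replace $\Delta$ by equations that are true in $X$ and imply $\Delta$ in every action.

*Step 1: normalize the equations.* By adding intermediate points, we may assume that every label lies in $K$ or in $p^R$. Consider an equation $x\cdot p^r=y$. If $x\cdot p^j=x$ for some finite $j>0$, replace the equation by $x\cdot p^j=x$ and $x\cdot p^{\,r\bmod j}=y$. This is justified by (A4), and both new labels lie in $K$.

The endpoints of the remaining $p^R$-equations have no finite $p$-period. Choose a set $V_0$ of representatives of these endpoints modulo finite powers of $p$. Connect each endpoint to its representative by a $K$-equation, and adjust the exponents accordingly.

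Now $\Delta=\Delta_K\cup\Delta_p$, where $\Delta_K$ has labels in $K$, and $\Delta_p$ consists of equations $x\cdot p^r=y$ on $V_0$. In $X$ we have

$$x,y\in V_0,\quad j\in\mathbb Z,\quad x\cdot p^j=y\quad\Longrightarrow\quad x=y\text{ and }j=0.\tag{2}$$

By (R2), the set $V$ embeds in $M(\Delta_K)$, and (2) holds there too.

*Step 2: expose the ends of the orbits.* Let $\Gamma=\Gamma(\Delta_K)$. For each $x\in V_0$, consider the two rays in $M(\Delta_K)$ that start at $x$ and read $\bar p\bar p\cdots$ and $\bar p^{-1}\bar p^{-1}\cdots$.

By hypothesis, there is a finite $B$ such that no label of $\Delta_K$ contains $\bar p^{\,\pm B}$. By (2) and Lemma 5, each ray leaves $\Gamma$ within finitely many periods. Being reduced, it then moves away from $\Gamma$ in an attached tree.

Outside $\Gamma$, two different rays can share only an initial segment, and this segment is shorter than $|\bar p|$. Indeed, a shared segment of length $|\bar p|$ would force both rays to have the same sign and the same phase. Then $x\cdot p^i=y\cdot p^j$ for finite $i,j$, and by (2) the rays would be the same.

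Choose a finite $J$ such that, after $J$ periods, every ray has read more than $|\bar p|$ letters outside $\Gamma$. Let $\Gamma'$ be the union of $\Gamma$ and the first $J$ periods of all the rays. The points $x\cdot p^{\pm J}$, for $x\in V_0$, are distinct vertices of degree one in $\Gamma'$.

*Step 3: reconnect the ends.* Regard $\Delta_p$ as a graph on $V_0$, and treat each connected component separately. Choose a base point $x_0$ in the component, and choose $r_x\in R$ with $x=x_0\cdot p^{r_x}$ in $X$ for each of its points $x$.

For each equation $x\cdot p^r=y$ of the component, the number $r_x+r-r_y$ lies in the ideal $\{s:x_0\cdot p^s=x_0\}$. By Bézout's identity, so does the gcd $d\ge0$ of these finitely many numbers. If $d>0$, reduce every $r_x$ modulo $d$.

List the points as $x_1,\dots,x_l$ with $r_{x_1}<\dots<r_{x_l}$, and put $e_i=r_{x_{i+1}}-r_{x_i}$. If $d>0$, put also $x_{l+1}=x_1$ and $e_l=r_{x_1}+d-r_{x_l}$. Each $e_i$ is positive and satisfies $x_i\cdot p^{e_i}=x_{i+1}$ in $X$. By (2), each $e_i$ is infinite.

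Attach to $\Gamma'$ a fresh path labeled $\bar p^{\,e_i-2J}$ from $x_i\cdot p^J$ to $x_{i+1}\cdot p^{-J}$, for each $e_i$. These endpoints had degree one and $\bar p$ is cyclically reduced, so the graph stays folded. We made finitely many attachments, so it is still an ultraproduct of finite graphs. It therefore extends to an internal action.

In this action $V$ is embedded and $\Delta_K$ holds. Moreover, $x=x_1\cdot p^{\,r_x-r_{x_1}}$ for each $x$ in the component, and $x_1\cdot p^d=x_1$. Since $d$ divides every $r_x+r-r_y$, the equations $\Delta_p$ hold as well. ∎

### B.3 Reaching Every Word

Call a subgroup $K\le L$ *good* if it has the following properties.

- **(G1)** $K$ is realizable.
- **(G2)** $\bar K$ contains every factor of each of its elements.
- **(G3)** Suppose that $q\in K$, that $\bar q$ is a root, and that $\bar q^{\,N}$ is a factor of an element of $\bar K$ for some infinite $N>0$. Then $q^R\subseteq K$.

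The subgroup generated by the symbols is good. For (G1), view $X$ as an $F$-set and embed it in its ultrapower. Properties (G2) and (G3) hold because its words have finite length.

It now suffices to prove the following claim. Induction on expressions then places any finite subset of $L$ in a good subgroup.

**Claim.** If $K$ is good and $u\in K$, then some good subgroup contains $K$ and $u^R$.

Assume that $u\ne1$. The reduced word $\bar u$ has the form $\bar c^{\,-1}\bar p^{\,e}\bar c$, where $\bar p$ is a root. By (G2), we can take $c,p\in K$. We have $p^e\in K$, trivially if $e$ is finite and by (G3) otherwise. By (R1), $u=c^{-1}p^ec$. Axioms (A2) and (A3) give $u^r=c^{-1}p^{er}c$.

If $p^R\subseteq K$, we are done. Otherwise (G3) supplies the hypothesis of Lemma 6. So $K'=\langle K,p^R\rangle$ is realizable, and it contains $u^R$. We check the other two properties.

A factor of an element of $\bar K'$ is a concatenation of finitely many *pieces*. Each piece is a factor of an element of $\bar K$ or of some $\bar p^{\,r}$. Pieces of the first kind lie in $\bar K$. A piece of the second kind has the form $s\,\bar p^{\,j}t$, with $j\in R$ and $s,t$ factors of $\bar p^{\,\pm1}$. So it lies in $\bar K'$. This proves (G2).

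For (G3), let $q\in K'$ satisfy its hypothesis. There are finitely many pieces, so one of them contains $\bar q^{\,N}$ for some infinite $N>0$. There are three cases.

1. The piece is a factor of an element of $\bar K$. Then $\bar q\in\bar K$, so $q\in K$ by (R1) for $K'$. Property (G3) for $K$ applies.
2. The piece is a factor of $\bar p^{\,r}$, and $(N-1)|\bar q|<|\bar p|$. Then $\bar q^{\,N-1}$ is a factor of $\bar p^{\,\pm2}\in\bar K$, and we argue as in case 1.
3. The piece is a factor of $\bar p^{\,r}$, and $(N-1)|\bar q|\ge|\bar p|$. Then $\bar q^{\,N}$ has periods $|\bar p|$ and $|\bar q|$, and its length is at least their sum. By the theorem of Fine and Wilf [6], their gcd is also a period. Both words are roots, so $\bar q$ is a rotation of $\bar p^{\,\pm1}$. By (G2) and (R1), $q=v^{-1}p^{\pm1}v$ for some $v\in K$. Hence $q^R\subseteq K'$ by (A2) and (A3).

So $K'$ is good. This proves the claim and Lemma 2. ∎
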